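# Lower Bounds for Sparsity-Aware Adaptive Learning in Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion algorithm of Chouvardas, Slavakis, Kopsinis and Theodoridis projects each estimate onto a weighted $\ell_1$ ball of radius $\rho$, with weights $1/(|x_i|+\varepsilon)$ computed from an earlier estimate $x$. Its convergence theorem assumes that these balls eventually share a point with the data constraints, and the recommended radius is the sparsity level $s$. This paper proves two lower bounds that apply when this assumption is dropped. First, take $\rho=s$, white Gaussian regressors, Gaussian noise of any positive variance and a constant step size. As $\varepsilon\to0$, the error floor is at least the square of the smallest nonzero coefficient, from every initialization. Second, take a frozen diagonal metric, shared weights, doubly stochastic mixing and a small step size $\mu$. Let the coefficients be bounded by $A$, and let the normalized input covariance have condition number at most $\kappa$. If $\rho$ is any fixed fraction of $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2sA/\varepsilon$ and $s$ and the dimension are large, there are noiseless problems on which an open set of initial estimates misses the whole support. This lasts forever on periodic data and for $e^{\Omega(1/\mu)}$ steps on independent Gaussian data. A matching convergence theorem shows that the constant is exact.

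## I. Introduction

Set-theoretic adaptive algorithms turn each measurement into a convex set and move the estimate towards the most recent sets [4]. Kopsinis, Slavakis and Theodoridis [2] made such an algorithm sparsity-aware by adding a projection onto an $\ell_1$ ball, reweighted as in [3]. Chouvardas et al. [1] extended the method to diffusion networks and variable metrics. They proved monotonicity, asymptotic optimality, consensus and convergence.

All four conclusions rest on Assumption (a) of [1]: from some time on, the balls and the measurement sets have a common point. The analyses in [2], [5], [6] use hypotheses of the same type. Here, however, the balls are built from the estimates, so the hypothesis concerns the trajectory as well as the data.

Remark 2 of [1] states that the unknown vector $h^*$ lies in the ball once $\rho\ge\|h^*\|_0$, and it introduces $\varepsilon$ only as a guard against division by zero. The inclusion is true when the weights come from an estimate close to $h^*$. To have it for every estimate, one needs $\rho\ge\|h^*\|_1/\varepsilon$. We ask how much of the gap between these two radii is real, and find two obstructions.

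- **Loss of a coefficient.** When $\rho=s$, the product of the $s$ relevant magnitudes can increase by only $O(\varepsilon)$ per update, while noise can reduce it by a fixed amount. For small $\varepsilon$, the network therefore cannot retain all $s$ coefficients (Theorem 1).
- **Locking onto a wrong support.** With correlated inputs, spurious coefficients can use up the radius and keep the true ones near zero. For a frozen metric, shared weights and small steps, this happens up to a radius proportional to $sA/\varepsilon$ (Theorem 2). We determine the constant of proportionality (Theorem 3).

The closest earlier results concern hard thresholding. Following [8], Liu and Barber [7] determined by what factor the sparsity budget must be enlarged for a worst-case guarantee. The factor is $\kappa^2$ for iterative hard thresholding and $2\kappa-1$ for the best thresholding operator, where $\kappa$ is a restricted condition number. We borrow their plan of matching a convergence theorem with a bad stationary point. Their framework treats a fixed operator with sparse output and does not cover a ball that moves with the estimate. The answer also differs, since our factor is unbounded for every $\kappa>1$ as $A/\varepsilon$ grows.

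Other failure examples include an absorbing wrong support for online hard thresholding [9], failures of reweighted least squares [10], and worst-case instability of proportionate filters [11]. Projection methods with moving sets are studied in [12], under a contraction hypothesis on the motion of the set, which we do not impose. To our knowledge, neither of the lower bounds below has been established before.

Section II fixes the model. Sections III and IV state the results, and Section V evaluates them at parameter values used in [1]. All proofs are in the Appendices.

## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle x,y\rangle_G=x^\top Gy$, and $\|x\|_G^2=\langle x,x\rangle_G$. Absolute values, positive parts and inequalities between vectors are taken entrywise. The indicator vector of an index set $\mathcal S$ is $1_{\mathcal S}$.

Each node $k\in\{1,\dots,K\}$ observes
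$$d_{k,n}=u_{k,n}^\top h^*+v_{k,n},\qquad u_{k,n}\in\mathbb R^m\setminus\{0\},\tag{1}$$
and forms the hyperslab $S_{k,n}=\{h:|d_{k,n}-u_{k,n}^\top h|\le\eta_k\}$, where $\eta_k\ge0$. Let $\mathcal S=\operatorname{supp}(h^*)$ and $s=|\mathcal S|\ge1$. For $\rho,\varepsilon>0$, define
$$B(x)=\Big\{h:\sum_i\frac{|h_i|}{|x_i|+\varepsilon}\le\rho\Big\},\qquad \Phi(h)=\sum_i\frac{|h_i|}{|h_i|+\varepsilon}.\tag{2}$$
Thus $h\in B(h)$ exactly when $\Phi(h)\le\rho$.

**Algorithm [1]:** From deterministic initial estimates $h_{k,0}$, compute
$$\begin{aligned}
\phi_{k,n}&=\sum_l c_{k,l}(n)h_{l,n},\\
a_{k,n}&=\frac1q\sum_{j=n-q+1}^{n}\Big(P^{(G)}_{S_{k,j}}(\phi_{k,n})-\phi_{k,n}\Big),\\
h_{k,n+1}&=P^{(G)}_{B(x_{k,n})}(\phi_{k,n}+\mu a_{k,n}).
\end{aligned}\tag{3}$$

Here $P^{(G)}$ is the projection in the metric of a positive diagonal matrix $G=G_{k,n}$, and the matrices $C_n=(c_{k,l}(n))$ are stochastic. The data start at time $1-q$, so every window is full.

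The *reference* $x_{k,n}$ is an estimate $h_{l,j}$ with $\max\{0,n-D\}\le j\le n$, for a fixed $D\ge0$. This covers local weights, weights broadcast by one node, and the infrequent updates proposed in [1]. The choice of $(l,j)$ and the matrices $C_n$ are fixed in advance.

Unless stated otherwise, the step size $\mu\in(0,2)$ is constant. Performance is measured by $\mathrm{MSD}(n)=K^{-1}\sum_k\mathbb E\|h_{k,n}-h^*\|^2$.

## III. A Lower Bound at the Recommended Radius

The first result uses the data model of the experiments in [1].

**Assumptions.**

- **(A1)** Each $u_{k,n}$ has law $N(0,I)$. The regressors may be dependent, as in a tapped delay line. The noise samples are centered Gaussian, with a fixed positive variance at each node. They are independent of one another and of the regressors.
- **(A2)** Each $G_{k,n}$ is a function of the estimates up to time $n$, and its diagonal entries lie in a fixed compact subset of $(0,\infty)$.

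Assumption (A2) covers the proportionate metric of [1], frozen or not and shared or not, if its parameter $\alpha$ stays away from $1$.

**Theorem 1:** Assume (A1) and (A2), and let $A_{\min}=\min_{i\in\mathcal S}|h_i^*|$. For every $\xi>0$ there is $\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$ and $\rho\le s+\varepsilon_0$,
$$\limsup_{n\to\infty}\mathrm{MSD}(n)\ge A_{\min}^2-\xi$$
for all initial estimates.

**Proof:** See Appendix B. ∎

**Remark 1:** The bound holds even if every node starts at $h^*$. The noise level, the step size and the network affect $\varepsilon_0$, but not the floor $A_{\min}^2$. The value of $\varepsilon_0$ given by the proof is very small, so the theorem makes no prediction about the simulations of [1] at $\varepsilon=10^{-2}$. The next section works at fixed $\varepsilon$.

## IV. Traps and the Critical Radius

**Assumptions.**

- **(B1)** The metric is frozen and shared, $G_{k,n}=G=\operatorname{diag}(g_i)$, and the reference is shared, $x_{k,n}=x_n$.
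- **(B2)** Each $C_n$ is doubly stochastic, and $\|C_n-K^{-1}\mathbf 1\mathbf 1^\top\|\le\beta<1$.
- **(B3)** $|v_{k,n}|+\eta_k\le\sigma\|u_{k,n}\|_{G^{-1}}$ for all $k,n$.

Assumption (B1) is the regime analyzed in [1], and (B2) holds for Metropolis weights on a connected graph. The value $\sigma=0$ corresponds to noiseless data and hyperplanes. The normalized input covariances are
$$R_{k,n}=\frac1q\sum_{j=n-q+1}^n\frac{u_{k,j}u_{k,j}^\top}{u_{k,j}^\top G^{-1}u_{k,j}},\qquad R_n=\frac1K\sum_kR_{k,n}.\tag{4}$$
We consider two models.

- In the *deterministic model*, $\bar R_n=W^{-1}\sum_{j=n}^{n+W-1}R_j$ for a fixed $W\ge1$.
- In the *random model*, the tuples $(u_{k,n})_k$ are independent and identically distributed over $n$, $\sigma=0$, and $\bar R_n=\mathbb ER_n$.

The data are *$\kappa$-exciting* if every $\bar R_n$ has condition number at most $\kappa$. No single node needs to have informative data. For $R\succ0$, let $R^G=R/\operatorname{tr}(G^{-1}R)$. Every $R^G$ equals $\bar R_n$ for suitable periodic regressors, and also for suitable Gaussian regressors (Claim 1 in Appendix A). Put
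$$\tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \delta=\frac{\kappa-1}{\kappa+1}=\frac{2\tau}{1+\tau^2}.\tag{5}$$

**Definition 1:** Fix $G,K,\beta,q,D,W$. A set $\mathcal U$ is a *trap with center $z$* for $(h^*,R)$ if there are a neighborhood $\mathcal U_0$ of $z$ and constants $\mu_0,\xi,c>0$ with the following property. Suppose that (B1)–(B3) hold, all $h_{k,0}\in\mathcal U_0$, $\mu\le\mu_0$, $\sigma\le\xi$, and $\|\bar R_n-R^G\|\le\xi$ for all $n$. Then:

- in the deterministic model, all estimates remain in $\mathcal U$ forever;
- in the random model, the probability that some estimate leaves $\mathcal U$ by time $n$ is at most $ne^{-c/\mu}$.

A trap therefore survives small changes of the initial estimates and of the data.

**Theorem 2:** Let $\kappa>1$ and $A>0$, and fix any $K,\beta,q,D,W$. In each part below, $h^*=A1_{\mathcal S}$, the vector $z$ vanishes on $\mathcal S$, and $R\succ0$ has condition number less than $\kappa$.

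1. **Traps at large radii.** For every $p\in(0,\tau)$ there is $s_0=s_0(p,\kappa)$ such that the following holds. If $\rho=p^2sA/\varepsilon$, $s\max\{1,\sqrt{A/\varepsilon}\}\ge s_0$, and $m$ is large enough, then there are $z$ and $R$ such that, for every $G$, every neighborhood of $z$ is a trap with center $z$.
2. **Arbitrary step sizes.** In part 1, for every $G$ there are periodic noiseless data with the following property. If $q$ equals the period and all $\eta_k=0$, a network started at $z$ stays at $z$ for all positive step sizes, constant or not.
3. **Arbitrary sparsity.** Let $s,\rho\ge1$ be integers and $m\ge s+\rho$. There are $R$ and a $\rho$-sparse $z$, both independent of $\varepsilon$, such that for every $G$ and all sufficiently small $\varepsilon$, the set $\{h:\max_{i\in\mathcal S}|h_i|\le C\sqrt\varepsilon\}$ is a trap with center $z$. The constant $C$ does not depend on $\varepsilon$.

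**Proof:** See Appendices C and D. ∎

**Remark 2:** Part 3 concerns tracking, as in the fourth experiment of [1]. For $q=1$, a network that has learned $z$ exactly is at the center of the trap when the unknown vector jumps from $z$ to $h^*$. If $\rho\ge s$, the recommendation on the radius is respected both before and after the jump.

The range $p<\tau$ in Theorem 2 cannot be extended.

**Theorem 3:** Assume (B1)–(B3), let $\kappa\ge1$, and suppose that
$$\rho>\sum_i|h_i^*|\max\Big\{\frac{\tau^2}{\varepsilon},\frac1{|h_i^*|+\varepsilon}\Big\}.\tag{6}$$

1. **Global linear convergence.** There are $\mu_0,\gamma,C>0$ such that, in either model, for all $\kappa$-exciting data, all initial estimates and all $\mu\le\mu_0$,
$$\mathrm{MSD}(n)\le C(1-\gamma\mu)^n\,\mathrm{MSD}(0)+C\sigma^2.$$
2. **Extrapolated steps.** Let $K=1$, $D=0$ and $\sigma=0$, and let each $G^{-1/2}R_nG^{-1/2}$ have condition number at most $\kappa$. Use the step size $\lambda\mathcal M_n$, where $\lambda\in(0,2/3]$ and
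$$\mathcal M_n=\frac{q^{-1}\sum_{j=n-q+1}^n\|P^{(G)}_{S_j}(h_n)-h_n\|_G^2}{\|a_n\|_G^2}$$
is the extrapolation factor of [1], measured in the metric $G$ ($\mathcal M_n=1$ if $a_n=0$). Then $h_n\to h^*$ linearly from every initial estimate.

**Proof:** See Appendices C and E. ∎

**Remark 3:** For $s$-sparse vectors with entries bounded by $A$, condition (6) holds whenever $\rho$ exceeds
$$\rho^*=sA\max\Big\{\frac{\tau^2}{\varepsilon},\frac1{A+\varepsilon}\Big\}.\tag{7}$$
No smaller ratio $\rho/s$ works for all $s$ and $m$. The first term is needed by Theorem 2. The second is needed because a common limit $h$ of the estimates must satisfy $\Phi(h)\le\rho$.

When the first term dominates, the worst-case learning time in the random model changes at $\rho^*$ from $e^{\Omega(1/\mu)}$ to $O(1/\mu)$. In particular, for small steps the choice $\rho=s$ is safe if $\varepsilon>\tau^2A$, and it admits traps for large $s$ and $m$ if $\varepsilon<\tau^2A$.

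**Remark 4:** Condition (6) implies $\Phi(h^*)<\rho$. In the deterministic model with small $\sigma$, part 1 of Theorem 3 therefore gives $h^*\in B(x_n)$ for all large $n$. If also $|v_{k,n}|\le\eta_k$, Assumption (a) of [1] follows from conditions on the data and the parameters alone.

## V. Numerical Examples

The figures in this section are evaluations of the formulas, not simulations. Take $s=\rho=20$ and $\varepsilon=10^{-2}$, as in the first two experiments of [1], and let the nonzero coefficients equal $1$.

By Theorem 3, small steps give global convergence whenever $\tau<0.1$, that is, whenever
$$\kappa<(11/9)^2\approx1.494.$$

At condition number $1.5$ there is already a trap, in every dimension $m\ge42$. Let $z$ equal $0.1$ on $22$ coordinates outside $\mathcal S$, and zero elsewhere. Let $R$ have unit diagonal, entries $0.2/\sqrt{440}<0.01$ between these coordinates and those of $\mathcal S$, and zeros elsewhere. In the units of Claim 2 in Appendix D, this is the case $A=100$, $N=22$, $t=10$, $\delta'=0.2$. The inequalities (25) then read, after rounding,
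$$97.90<99.76<121.$$

Thus pairwise correlations below one percent can hold the squared error near $20.22$, which is worse than that of the zero estimate. At $\kappa=4$, formula (7) gives $\rho^*\approx222$, about eleven times the recommended radius.

## VI. Conclusions

The feasibility assumption of [1] cannot be replaced by informative data and the rule $\rho\ge\|h^*\|_0$. At $\rho=s$ with Gaussian noise, a sufficiently small $\varepsilon$ costs a whole coefficient. With a frozen metric, shared weights and small steps, the radius needed uniformly over sparsity levels and dimensions is exactly (7).

The traps are local, and we do not claim that a stationary run started at zero enters one. The regressors constructed for them do not come from a tapped delay line. The critical radius for delay-line inputs, and for networks with large steps, remains open.

## Appendix A: Basic Facts

The projection $h^+=P^{(G)}_{\mathcal C}(y)$ onto a closed convex set is nonexpansive in $\|\cdot\|_G$. It is the unique point of $\mathcal C$ with
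$$\langle y-h^+,p-h^+\rangle_G\le0\quad\text{for all }p\in\mathcal C.\tag{8}$$
For a hyperslab $S$ with data $(d,u)$ and half-width $\eta$,
$$P_S^{(G)}(h)-h=\operatorname{st}(d-u^\top h)\frac{G^{-1}u}{u^\top G^{-1}u},\qquad \operatorname{st}(t)=\operatorname{sign}(t)(|t|-\eta)_+.\tag{9}$$
For diagonal $G$,
$$|P^{(G)}_{B(x)}(y)|\le|y|.\tag{10}$$
Indeed, an entry violating (10) could be replaced by $y_i$. This keeps the point in $B(x)$ and brings it closer to $y$.

We also use Azuma's inequality [13]: martingale differences with $|Y_j|\le b_j$ satisfy $\mathbb P(\sum_jY_j\ge t)\le\exp(-t^2/(2\sum_jb_j^2))$ for $t>0$.

**Claim 1:** For $R\succ0$, the matrix $R^G$ is the mean of $uu^\top/(u^\top G^{-1}u)$ over a finite list of vectors, and also under a nondegenerate centered Gaussian law.

**Proof:** Write $G^{-1/2}R^GG^{-1/2}=\sum_i\pi_if_if_i^\top$, with orthonormal $f_i$, $\pi_i>0$ and $\sum_i\pi_i=1$. For the list, take $G^{1/2}\sum_i\pm\sqrt{\pi_i}f_i$ over all choices of signs.

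For the Gaussian law, take $u=G^{1/2}\sum_ie^{t_i/2}w_if_i$ with independent standard normal $w_i$. By symmetry, the mean equals $R^G$ if $\nabla\Psi(t)=\pi$, where $\Psi(t)=\mathbb E\log\sum_ie^{t_i}w_i^2$. The function $\Psi(t)-\pi^\top t$ is unchanged when a constant is added to all $t_i$. It is at least $\max_it_i-\pi^\top t+\mathbb E\log w_1^2$, so it is coercive on $\{\sum_it_i=0\}$. Hence it has a minimizer, at which $\nabla\Psi(t)=\pi$. ∎

## Appendix B: Proof of Theorem 1

### A. The product grows slowly

Let $\Pi(h)=\prod_{i\in\mathcal S}|h_i|$ and $\varepsilon_0\le1$. For $h\in B(x)$, the inequality of arithmetic and geometric means gives
$$\Pi(h)\le(\rho/s)^s\prod_{i\in\mathcal S}(|x_i|+\varepsilon)\le\Pi(x)+C_s\varepsilon_0(1+\|x\|)^s,\tag{11}$$
where $C_s$ depends only on $s$.

### B. Noise resets the product

Fix $i_0\in\mathcal S$. Let $\mathcal F_n$ be generated by all regressors and by the noise before time $n$. Call the update $(k,n)$ *$M$-regular* if:

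- $\|\phi_{k,n}\|\le M$;
- all regressors in its window have norm in $[1/M,M]$;
- all noise samples in its window before time $n$ have magnitude at most $M$;
- entry $i_0$ of $u_{k,n}$ has magnitude at least $1/M$.

This event belongs to $\mathcal F_n$. On it, (9) and (A2) give
$$y:=\phi_{k,n}+\mu a_{k,n}=y^0+\operatorname{st}(v_{k,n}+r)\,w.$$
Here $y^0,r,w$ are $\mathcal F_n$-measurable, and $\|y^0\|$, $|r|$, $\|w\|$, $1/|w_{i_0}|$ are bounded by a constant. The constants in this step depend on $M$, but not on $n$, $\varepsilon$ or $\rho$.

Consequently $y_{i_0}$ vanishes at some bounded value $v^0$ of $v_{k,n}$. If $|v_{k,n}-v^0|\le t\le1$, then $|y_{i_0}|\le Ct$ and $\|y\|\le C$. By (10), $\Pi(h_{k,n+1})\le\Pi(y)\le C't$. The Gaussian density is bounded below on bounded sets. So for every $\pi_0>0$ there is $p_0=p_0(M,\pi_0)\in(0,1)$ such that
$$\mathbb P\big(\Pi(h_{k,n+1})\le\pi_0\mid\mathcal F_n\big)\ge p_0\quad\text{if $(k,n)$ is $M$-regular.}\tag{12}$$
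We call the event in (12) a *reset*.

### C. Tracing the references backwards

Fix $\xi'\in(0,1/4)$ and put $\pi_0=(\xi'A_{\min})^s/2$. We may assume $\limsup_n\mathrm{MSD}(n)<A_{\min}^2$. For all large $n$, both $\mathbb E\|h_{k,n}\|^2$ and $\mathbb E\|\phi_{k,n}\|^2$ are then at most $C_0=2KA_{\min}^2+2\|h^*\|^2$.

Choose $M$ so that this moment bound and (A1) make each late update $M$-regular with probability at least $1-\xi'$. Next choose $\ell$ with $(1-p_0)^{\ell/2}\le\xi'$, and put $M'=\sqrt{(\ell+1)C_0/\xi'}$. Finally choose $\varepsilon_0$ so that $\ell C_s\varepsilon_0(1+M')^s\le\pi_0$. None of these choices depends on $\varepsilon$, $\rho$ or the initial estimates.

Fix $k$ and a large $n$. Let $z^0=h_{k,n}$, and let $z^{j+1}$ be the reference used to compute $z^j$. Along this chain, time decreases by at least $1$ and at most $D+1$ per link. Consider the $\ell$ updates that produce $z^{\ell-1},\dots,z^0$. There are three exceptional events.

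- More than half of the updates are irregular. By Markov's inequality, this has probability at most $2\xi'$.
- At least half are regular, but none is a reset. By (12), the indicator of "no reset so far", multiplied by $(1-p_0)^{-\#\{\text{regular updates so far}\}}$, is a supermartingale. So this event has probability at most $(1-p_0)^{\ell/2}\le\xi'$.
- $\|z^j\|>M'$ for some $j\le\ell$. This has probability at most $\xi'$.

Outside these events, applying (11) from a reset onwards gives $\Pi(h_{k,n})\le2\pi_0$. Some entry of $h_{k,n}$ in $\mathcal S$ then has magnitude at most $\xi'A_{\min}$. Hence $\mathrm{MSD}(n)\ge(1-4\xi')(1-\xi')^2A_{\min}^2$ for all large $n$, and it remains to take $\xi'$ small. ∎

## Appendix C: A Drift Inequality for the Moving Ball

Theorems 2 and 3 follow from one inequality, centered at a wrong vector for the first and at $h^*$ for the second.

### A. One projection

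Call a pair $(z,\Theta)$, with $\Theta=\operatorname{diag}(\theta_i)$, *admissible* if
$$\frac{\varepsilon}{|z_i|+\varepsilon}\le\theta_i\le1\ \text{ for all }i,\qquad\sum_i\theta_i|z_i|\le\rho\varepsilon.$$
For such a pair, define
$$V(h)=\langle h-z,\Theta(h-z)\rangle_G,\qquad F(R,h)=(h-z)^\top\Theta R(h-h^*).$$
The next lemma does not require $z\in B(x)$.

**Lemma 1:** Let $(z,\Theta)$ be admissible, $h^+=P^{(G)}_{B(x)}(\phi+\mu a)$, $\Delta=h^+-\phi$ and $e=\phi-z$. There is a vector $r$ with $|r|\le(|\phi|-|x|)_+$ such that
$$\langle\Delta-\mu a,\ \Delta+\Theta e+r\rangle_G\le0\tag{13}$$
and
$$V(h^+)\le V(\phi)+2\mu\langle a,\Theta e\rangle_G-\tfrac12\|\Delta\|_G^2+3\mu^2\|a\|_G^2+3\|r\|_G^2.\tag{14}$$

**Proof:** Obtain $\phi^c$ by clipping each $\phi_i$ to $[-|x_i|,|x_i|]$. Put $p=\Theta z+(I-\Theta)\phi^c$ and $r=(I-\Theta)(\phi-\phi^c)$. Admissibility gives $1-\theta_i\le\theta_i|z_i|/\varepsilon$, so
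$$|p_i|\le\theta_i|z_i|+(1-\theta_i)|x_i|\le\frac{\theta_i|z_i|}{\varepsilon}(\varepsilon+|x_i|).$$
Thus $p\in B(x)$. Since $h^+-p=\Delta+\Theta e+r$, inequality (8) gives (13).

Next, $V(h^+)-V(\phi)\le2\langle\Delta,\Theta e\rangle_G+\|\Delta\|_G^2$. By (13), this is at most
$$2\mu\langle a,\Theta e\rangle_G-\|\Delta\|_G^2+2\langle\Delta,\mu a-r\rangle_G+2\mu\langle a,r\rangle_G.$$
The last two terms sum to at most $\frac12\|\Delta\|_G^2+2\|\mu a-r\|_G^2+2\mu\langle a,r\rangle_G$, and (14) follows. ∎

### B. The network

Put $V_n=\sum_kV(h_{k,n})$ and $b=\|z-h^*\|$. From now on, $c$ and $C$ denote positive constants that do not depend on $n$, $\mu$, $\sigma$, the initial estimates or the particular data. In the random model, $\mathcal F_n$ is now generated by the regressors before time $n$.

**Lemma 2:** Assume (B1)–(B3), and let $(z,\Theta)$ be admissible. Suppose that, for some $\gamma>0$, $\zeta\in(0,\infty]$ and $\zeta_0,\Lambda\ge0$,
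$$F(\bar R_n,h)\ge\gamma(V(h)-\zeta_0)-\Lambda(\Phi(h)-\rho)_+\quad\text{for all $n$, whenever }V(h)\le\zeta.\tag{15}$$
Then for all sufficiently small $\mu$ there are adapted sequences $L_n,\tilde L_n$ with
$$L_n\ge V_n,\qquad L_0\le CV_0,\qquad|\tilde L_n-L_n|\le C\mu(L_n+b^2),\tag{16}$$
such that, whenever $L_n\le K\zeta$,
$$\tilde L_{n+1}\le(1-\gamma\mu)\tilde L_n+2\gamma\mu K\zeta_0+C\mu\big(\sigma^2+\mu b^2+\mu\Lambda^2\big)+\mu Y_n.\tag{17}$$
In the deterministic model, $Y_n=0$. In the random model, $Y_n$ is $\mathcal F_{n+1}$-measurable, $\mathbb E[Y_n\mid\mathcal F_n]=0$, and $|Y_n|\le C(L_n+b^2)$.

**Proof:** Let $\hat h_n=K^{-1}\sum_kh_{k,n}$, and define
$$Q_n=\sum_k\|h_{k,n}-\hat h_n\|_G^2,\quad J_n=\sum_k\|h_{k,n+1}-\phi_{k,n}\|_G^2,\quad \alpha_n=\sum_k\|a_{k,n}\|_G^2.$$
Then $KV(\hat h_n)\le V_n\le KV(\hat h_n)+Q_n$. Double stochasticity gives $\sum_kV(\phi_{k,n})\le V_n$ and $\|\hat h_{n+1}-\hat h_n\|_G^2\le J_n$. To account for old references, set $U_0=U_0'=0$ and
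$$U_{n+1}=\tfrac12U_n+Q_n+\mu^2\alpha_n,\qquad U'_{n+1}=\tfrac12U'_n+J_n.$$
Over the $D$ times preceding $n$, the terms $Q_j+\mu^2\alpha_j$ sum to at most $2^DU_n$, and the terms $J_j$ sum to at most $2^DU_n'$.

*Step 1: data and disagreement.* By (9) and (B3),
$$\|a_{k,n}-G^{-1}R_{k,n}(h^*-\phi_{k,n})\|_G\le\sigma,\qquad0\preceq R_{k,n}\preceq G.\tag{18}$$
Hence $\alpha_n\le C(V_n+b^2+\sigma^2)$. We have $Q_n=(2K)^{-1}\sum_{k,l}\|h_{k,n}-h_{l,n}\|_G^2$, and all nodes apply the same nonexpansive ball projection. So $\sqrt{Q_{n+1}}\le\beta\sqrt{Q_n}+\mu\sqrt{\alpha_n}$, and
$$Q_{n+1}\le\beta Q_n+\mu^2\alpha_n/(1-\beta).\tag{19}$$

*Step 2: the reference.* Let $x_n=h_{l,j}$. For $j\le t\le n$, put $o_{k,t}=(|h_{k,t}|-|x_n|)_+$. By (10),
$$o_{k,t+1}\le\sum_{k'}c_{k,k'}(t)o_{k',t}+\mu|a_{k,t}|,\qquad(|\phi_{k,n}|-|x_n|)_+\le\sum_{k'}c_{k,k'}(n)o_{k',n}.$$
Also $\sum_k\|o_{k,j}\|_G^2\le(K+1)Q_j$, and averaging does not increase a sum of squared norms. The vectors $r_k$ of Lemma 1 at time $n$ therefore satisfy $\sum_k\|r_k\|_G^2\le C(Q_n+U_n)$.

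*Step 3: summation over nodes.* For bounded $R$,
$$|F(R,h)-F(R,h')|\le C\|h-h'\|\,(\|h-z\|+\|h'-z\|+b).\tag{20}$$
Sum (14) over $k$, apply (18), and use (20) to replace $\phi_{k,n}$ by $\hat h_n$. The replacement costs $C\mu\sqrt{Q_n}(\sqrt{V_n}+b)\le CQ_n+C\mu^2(V_n+b^2)$. We obtain
$$V_{n+1}\le V_n-2K\mu F(R_n,\hat h_n)-\tfrac12J_n+C_1(Q_n+U_n)+E_n,$$
where $E_n=C\mu\sigma\sqrt{V_n}+C\mu^2(V_n+b^2+\sigma^2)$.

Put $c_2=2(C_1+1)$ and $c_1=(C_1+c_2+1)/(1-\beta)$. Define $H_n=c_1Q_n+c_2U_n+U_n'/4$ and $L_n=V_n+H_n$. Then $L_0\le CV_0$. By (19), after enlarging the constant in $E_n$,
$$L_{n+1}\le L_n-2K\mu F(R_n,\hat h_n)-c(H_n+J_n)+E_n.\tag{21}$$

*Step 4: near feasibility.* By convexity, $\hat h_{n+1}\in B(x_n)$. Hence $\Phi(x_n)\le\rho+\|x_n-\hat h_{n+1}\|_1/\varepsilon$. Both $\hat h_n$ and $\hat h_{n+1}$ are within $\sqrt{Q_j}+\sum_{t=j}^n\sqrt{J_t}$ of $x_n$ in the norm $\|\cdot\|_G$. Since $\Phi$ is Lipschitz,
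$$(\Phi(\hat h_n)-\rho)_+\le C\sqrt{H_n+J_n}.\tag{22}$$

*Step 5: averaging in time.* We use the standard device of a perturbed Lyapunov function [14]. There are bounded matrices $Z_n,X_n$ with
$$R_n=\bar R_n+Z_n-Z_{n+1}+X_n.$$
In the deterministic model, take $Z_n=W^{-1}\sum_{j=0}^{W-1}(W-1-j)R_{n+j}$ and $X_n=0$. In the random model, take $Z_n=\sum_{j\ge n}\mathbb E[R_j-\bar R_j\mid\mathcal F_n]$. This sum has fewer than $q$ nonzero terms, and the resulting $X_n$ satisfies $\mathbb E[X_n\mid\mathcal F_n]=0$.

Set $\tilde L_n=L_n-2K\mu F(Z_n,\hat h_n)$ and $Y_n=-2KF(X_n,\hat h_n)$. This gives (16) and the stated properties of $Y_n$. By (21),
$$\begin{aligned}\tilde L_{n+1}-\tilde L_n\le{}&-2K\mu F(\bar R_n,\hat h_n)+\mu Y_n-c(H_n+J_n)+E_n\\&+2K\mu\big[F(Z_{n+1},\hat h_n)-F(Z_{n+1},\hat h_{n+1})\big].\end{aligned}$$
By (20), the last line is at most $\frac c4J_n+C\mu^2(L_n+b^2)$ for small $\mu$. If $L_n\le K\zeta$, then $V(\hat h_n)\le\zeta$. Using (15), (22) and $KV(\hat h_n)\ge L_n-CH_n$, we get
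$$-2K\mu F(\bar R_n,\hat h_n)\le-2\gamma\mu L_n+2\gamma\mu K\zeta_0+\tfrac c2(H_n+J_n)+C\mu^2\Lambda^2.$$
Moreover, $C\mu\sigma\sqrt{V_n}\le\frac12\gamma\mu L_n+C\mu\sigma^2$. The terms in $L_n$ total $(-\frac32\gamma\mu+C\mu^2)L_n$. By (16), this is at most $-\gamma\mu\tilde L_n+C\mu^2b^2$ for small $\mu$, which proves (17). ∎

## Appendix D: Proof of Theorem 2

### A. A criterion for traps

**Lemma 3:** Let $(z,\Theta)$ be admissible, $R\succ0$, and $\gamma,\zeta\in(0,\infty)$. Suppose that
$$F(R,h)>\gamma(V(h)-\zeta/16)\quad\text{whenever }V(h)\le\zeta\text{ and }\Phi(h)\le\rho.\tag{23}$$
Then every set containing $\{V\le K\zeta\}$ is a trap with center $z$.

**Proof:** After rescaling $\gamma$, (23) holds for $R^G$. The function $f=F(R^G,\cdot)-\gamma(V-\zeta/16)$ is at least some $2f_0>0$ on the compact set in (23). On the compact set $\{V\le\zeta,\ f\le f_0\}$, the function $\Phi-\rho$ is therefore bounded below by a positive number. For large $\Lambda$, it follows that $f+\Lambda(\Phi-\rho)_+\ge f_0$ on $\{V\le\zeta\}$. By continuity, (15) holds with $\zeta_0=\zeta/16$ whenever $\|\bar R_n-R^G\|\le\xi$ and $\xi$ is small.

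Let $n^*$ be the first time at which $L_n>K\zeta$. If $\mathcal U_0$, $\xi$ and $\mu_0$ are small, iterating (17) gives, for $n\le n^*$,
$$\tilde L_n\le K\zeta/4+\Sigma_n,\qquad\Sigma_n=\mu\sum_{j<n}(1-\gamma\mu)^{n-1-j}Y_j1_{\{j<n^*\}}.$$
By (16), $L_n>K\zeta$ implies $\tilde L_n>K\zeta/2$ for small $\mu$. Hence $n^*=n$ forces $\Sigma_n>K\zeta/4$.

This is impossible in the deterministic model. In the random model, for fixed $n$, the summands of $\Sigma_n$ are martingale differences whose squared bounds sum to at most $C\mu$. Azuma's inequality gives $\mathbb P(n^*=n)\le e^{-c/\mu}$. A union bound finishes the proof, since $V(h_{k,n})\le L_n$. ∎

### B. The construction

Let $\mathcal T$ be a set of $N$ indices disjoint from $\mathcal S$, and put $\nu=\sqrt{N/s}$. For $t>0$ and $\delta'\in(0,1)$, take
$$h^*=A1_{\mathcal S},\qquad z=t1_{\mathcal T},\qquad R=I+\frac{\delta'}{\sqrt{sN}}\big(1_{\mathcal S}1_{\mathcal T}^\top+1_{\mathcal T}1_{\mathcal S}^\top\big).$$
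The condition number of $R$ is $(1+\delta')/(1-\delta')$, which is less than $\kappa$ if $\delta'<\delta$. Direct calculation gives
$$R(h^*-z)=(A-\delta'\nu t)1_{\mathcal S}+(\delta'A/\nu-t)1_{\mathcal T}.\tag{24}$$

In this subsection and the next, we measure coefficients in units of $\varepsilon$, so that $\varepsilon=1$. Put $\lambda_{\mathcal S}=A-\delta'\nu t$ and $\lambda_{\mathcal T}=(1+t)(\delta'A/\nu-t)$.

**Claim 2:** Suppose that $Nt/(1+t)=\rho$ and
$$|\lambda_{\mathcal S}|<\lambda_{\mathcal T}<(1+t)^2.\tag{25}$$
Then, for every $G$, every neighborhood of $z$ is a trap with center $z$, and the conclusion of part 2 of Theorem 2 holds.

**Proof:** Let $\theta_i=\theta:=1/(1+t)$ on $\mathcal T$, and $\theta_i=1$ elsewhere. The pair $(z,\Theta)$ is admissible. With $e=h-z$, (24) gives
$$F(R,h)=e^\top\Theta Re-\lambda_{\mathcal T}\theta^2\sum_{i\in\mathcal T}e_i-\lambda_{\mathcal S}\sum_{i\in\mathcal S}h_i.$$
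Here $e^\top\Theta Re\ge\theta\|e_{\mathcal T}\|^2-2\|e_{\mathcal T}\|\,\|h_{\mathcal S}\|_1$. For $i\in\mathcal T$ and $h_i>0$,
$$\frac{h_i}{1+h_i}-\frac t{1+t}=\theta^2e_i-\frac{\theta^2e_i^2}{1+h_i}.$$
So, near $z$, the constraint $\Phi(h)\le\rho=\Phi(z)$ implies
$$-\theta^2\sum_{i\in\mathcal T}e_i\ge\sum_{i\notin\mathcal T}\frac{|h_i|}{1+|h_i|}-\theta^2\sum_{i\in\mathcal T}\frac{e_i^2}{1+h_i}.$$
Combining these relations,
$$F(R,h)\ge\theta\sum_{i\in\mathcal T}\Big(1-\frac{\lambda_{\mathcal T}\theta}{1+h_i}\Big)e_i^2+\sum_{i\notin\mathcal T}\Big(\frac{\lambda_{\mathcal T}}{1+|h_i|}-|\lambda_{\mathcal S}|-2\|e_{\mathcal T}\|\Big)|h_i|.$$
By (25), all the brackets are positive at $h=z$. Hence $F(R,h)\ge\gamma V(h)$ for some $\gamma>0$ and all $h$ near $z$ with $\Phi(h)\le\rho$. Lemma 3 applies for every small $\zeta$, which proves the first assertion.

For the second, let every node cycle through the list of Claim 1, so that $R_{k,n}=R^G$. At $\phi=x=z$, the point $y$ to be projected satisfies $G(y-z)=c'R(h^*-z)$ for some $c'>0$, whatever the step size. For every $h\in B(z)$,
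$$\langle y-z,h-z\rangle_G=c'\Big(\lambda_{\mathcal T}\theta\sum_{i\in\mathcal T}h_i+\lambda_{\mathcal S}\sum_{i\in\mathcal S}h_i-\lambda_{\mathcal T}\rho\Big)\le0.$$
Since $z\in B(z)$, (8) shows that $y$ projects onto $z$. ∎

### C. Parts 1 and 2

In the present units, $\rho=p^2sA$. Since $p<\tau$, we can fix $\delta'$ with
$$\frac{2p}{1+p^2}<\delta'<\min\{\delta,2p\}.$$
Let $t_0>0$ solve $t_0(1+t_0)=A$. Put $N=\lceil\rho(1+1/t_0)\rceil$ and $t=\rho/(N-\rho)$, and let $m\ge s+N$. Then $Nt/(1+t)=\rho$.

Set $\psi=\sqrt{t(1+t)/A}$. The choice of $N$ gives
$$\frac1{1+t_0/\rho}\le\frac t{t_0}\le\psi\le1,\qquad\frac\rho{t_0}=p^2s(1+t_0)\ge p^2s\max\{1,\sqrt A\}\ge p^2s_0.$$
Thus $\psi\to1$ uniformly as $s_0\to\infty$. Since $\nu t=pA\psi$ and $(1+t)/\nu=\psi/p$,
$$\lambda_{\mathcal S}=A(1-\delta'p\psi)>0,\qquad\lambda_{\mathcal T}=A(\delta'\psi/p-\psi^2),\qquad(1+t)^2>A\psi^2.$$
Condition (25) therefore follows from
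$$1-\delta'p\psi<\delta'\psi/p-\psi^2<\psi^2.$$
At $\psi=1$, these inequalities say that $2p/(1+p^2)<\delta'<2p$. They therefore hold when $s_0(p,\kappa)$ is large enough, and Claim 2 proves parts 1 and 2.

### D. Part 3

Return to the original units. Take $N=\rho$, $\delta'\in(0,\delta)$ and $t=\delta'A/\nu$, so that the second term of (24) vanishes. Let $\theta_i=\theta:=\varepsilon/t$ on $\mathcal T$ and $\theta_i=1$ elsewhere, with $\varepsilon$ so small that $4N\theta\le1$. This pair is admissible. Put $\zeta=\theta g_{\min}t^2/4$.

Suppose that $V(h)\le\zeta$ and $\Phi(h)\le\rho$. The first condition gives $|h_i-t|\le t/2$ on $\mathcal T$. The second then gives
$$\sum_{i\notin\mathcal T}\frac{|h_i|}{|h_i|+\varepsilon}\le\sum_{i\in\mathcal T}\frac{\varepsilon}{h_i+\varepsilon}\le2N\theta\le\frac12.$$
Hence $|h_i|\le\varepsilon$ off $\mathcal T$, and $\sum_{i\notin\mathcal T}|h_i|\le4N\theta\varepsilon$. With $C$ independent of $\varepsilon$, it follows that
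$$F(R,h)\ge\theta\|(h-z)_{\mathcal T}\|^2-C\theta\varepsilon\ge V(h)/g_{\max}-2C\theta\varepsilon.$$
Since $\zeta/\theta$ does not depend on $\varepsilon$, (23) holds with $\gamma=1/g_{\max}$ for small $\varepsilon$. Finally, $V(h)\le K\zeta$ implies $h_i^2\le Kt\varepsilon/4$ on $\mathcal S$. Lemma 3 completes the proof. ∎

## Appendix E: Proof of Theorem 3

By (6), there is $\theta\in(\tau^2,1)$ such that $z=h^*$ and $\theta_i=\max\{\theta,\varepsilon/(|h_i^*|+\varepsilon)\}$ form an admissible pair. Let $\chi=\sqrt{1-\delta^2}$, so that $\tau^2=(1-\chi)/(1+\chi)$. We can then choose $\omega$ with $(1-\chi)/\theta<\omega<1+\chi$. This gives $|1-\omega\theta_i|<\chi$ for every $i$, and hence
$$\varrho_i:=\theta_i-\frac{\omega\theta_i^2}2-\frac{\delta^2}{2\omega}=\frac{\chi^2-(1-\omega\theta_i)^2}{2\omega}>0.\tag{26}$$

### A. Global linear convergence

Write $\bar R_n=\ell_n(I+\Xi_n)$, where $\ell_n$ is the midpoint of the spectrum and $\|\Xi_n\|\le\delta$. Since $\operatorname{tr}(G^{-1}\bar R_n)=1$, we have $\ell_n\ge1/(2\operatorname{tr}G^{-1})$. For $e=h-h^*$,
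$$F(\bar R_n,h)\ge\ell_n\big(e^\top\Theta e-\delta\|\Theta e\|\,\|e\|\big)\ge\ell_n\sum_i\varrho_ie_i^2\ge\gamma V(h)$$
for some $\gamma>0$. This step is an instance of the angle criterion for products of positive operators [15].

Thus (15) holds with $\zeta=\infty$ and $\zeta_0=\Lambda=0$, and here $b=0$. Taking expectations in (17),
$$\mathbb E\tilde L_{n+1}\le(1-\gamma\mu)\mathbb E\tilde L_n+C\mu\sigma^2.$$
For small $\mu$, (16) gives $L_n/2\le\tilde L_n\le2L_n$. Together with $V_n\le L_n$ and $L_0\le CV_0$, this proves part 1.

### B. Extrapolated steps

The point $h^*$ is fixed, because $\Phi(h^*)<\rho$. Let $e=h_n-h^*\ne0$. Then $a_n=-G^{-1}R_ne$ and $\mathcal M_n=-\langle a_n,e\rangle_G/\|a_n\|_G^2$. So $-\mathcal M_na_n$ is the $G$-orthogonal projection of $e$ onto the line spanned by $a_n$.

By the bound on the condition number, some multiple of $a_n$ is within $\delta\|e\|_G$ of $e$. Hence $\mathcal M_na_n=-e+w$ with $\|w\|_G\le\delta\|e\|_G$.

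Since $x_n=\phi_n=h_n$, inequality (13) holds with $r=0$ and $\Delta=h_{n+1}-h_n$. It gives
$$\langle\Delta+\lambda e,\Delta+\Theta e\rangle_G\le\lambda\langle w,\Delta+\Theta e\rangle_G\le\frac{\lambda\omega}2\|\Delta+\Theta e\|_G^2+\frac{\lambda\delta^2}{2\omega}\|e\|_G^2.$$
With $b_i=\lambda+\theta_i-\lambda\omega\theta_i$, this reads
$$\sum_ig_i\big[(2-\lambda\omega)\Delta_i^2+2b_i\Delta_ie_i+2\lambda\varrho_ie_i^2\big]\le0.$$
Since $\omega<2$ and $\lambda\le2/3$,
$$b_i=\lambda(1-\theta_i)+\theta_i(1+\lambda-\lambda\omega)>0,$$
$$2-\lambda\omega-b_i=(1-\theta_i)\big(2-\lambda(1+\omega)\big)+\theta_i(1-\lambda)\ge0.$$
Therefore
$$\sum_ig_ib_i(e_i+\Delta_i)^2\le\sum_ig_i(b_i-2\lambda\varrho_i)e_i^2.$$
By (26), a fixed positive definite quadratic form of the error contracts by a fixed factor at each step. This proves part 2. ∎
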